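# A Short Proof That Backdoor Poisoning Succeeds in Two-Layer Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor poisoning attack plants a trigger in a small part of a training set, so that the trained network obeys the trigger and otherwise behaves normally. Li and Liu (2024) showed that a dirty-label patch attack has this effect on a two-layer convolutional network trained by gradient descent. Their proof follows the features, the trigger and two kinds of noise through an early and a late stage of training. We give a short, self-contained proof by one induction over all rounds, organized around a logarithmic bound on the accumulated loss derivatives. It gives every conclusion of their backdoor theorem and of its companion for clean training. We also make explicit the conventions on logarithmic factors and step size that their argument relies on, and show that the statement fails if read literally.

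## 1. Introduction

Networks are often trained on data that nobody has vetted. In a backdoor poisoning attack (BPA), an adversary stamps a trigger on a few training inputs and relabels them with a target class (Gu et al., 2017). The attack succeeds if the trained network stays accurate on clean inputs and sends triggered inputs to the target class.

Li and Liu (2024), hereafter LL, explain this success through the dynamics of gradient descent. Their main result, Theorem 5.4, says that the backdoor works at every round after a time $T_v$, and that clean accuracy is high at every round after a later time $T_u$. The difficulty lies in the words "every round". Flipped labels push against the features, noise keeps accumulating in the weights, and the trigger must stay ahead of each feature forever. LL use ten lemmas on the dynamics, divided between two stages.

Our proof uses two lemmas on the dynamics. The first says that the noise hardly affects the margins as long as the accumulated loss derivatives stay within a budget. The second proves the budget and the margin bounds together by induction. We never follow the trajectory of a noise correlation or compare the update rates of two directions. The only outside results used are standard tail bounds.

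Read literally, the statement in LL is false (Appendix D). We read it as their proof does, with $o(\cdot)$ and $\omega(\cdot)$ absorbing logarithmic factors and with a learning rate that is not arbitrarily large. Remark 5.2 lists exactly what this means.

## 2. Related Work

**Theory of Backdoor Poisoning.** Manoj and Blum (2021), Xian et al. (2023) and Wang et al. (2024) study backdoors through the capacity, adaptability and statistical risk of a model class. Flynn et al. (2026) treat regularized generalized linear models in high dimension, and Seddik and Seddik (2026) solve a quadratic neuron fitted by least squares. None of these results covers the gradient descent trajectory considered here. The model and both theorems below are due to LL, and theirs is the only earlier proof we know.

**Theory of the Learning Process.** The multi-view model comes from Allen-Zhu and Li (2023). The variant and the network used here come from Shen et al. (2022). We borrow four ideas:

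- Expanding the weights in the data patches, with coefficients of known sign, is the signal-noise decomposition of Cao et al. (2022).
- Treating accumulated logistic derivatives like the perceptron's mistake count (Novikoff, 1962) follows Ji and Telgarsky (2020).
- Logarithmic growth of logistic margins is familiar from Soudry et al. (2018).
- The term $-1/z$ in our potential integrates $\dot z=z^2$, as in the informal discussion in Section 4.3 of LL.

What we add is a way to combine them into one induction with no time horizon.

## 3. Preliminaries

**Definition 3.1 (Data).** Fix orthonormal features $\mathbf u^1,\dots,\mathbf u^K\in\mathbb R^d$. Draw a label $y\in\{\pm1\}$ and a *type* $k\in[K]$ uniformly. The input $\mathbf x$ has $P\ge3$ patches, in any order: the feature patch $y\mathbf u^k$, one patch from $\mathcal N(0,\sigma_\xi^2\mathbf I/d)$, and $P-2$ background patches from $\mathcal N(0,\sigma_\xi^2\mathbf I/(P^2d))$. All draws are independent. We call the Gaussian patches *noise patches*.

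**Definition 3.2 (Patch attack).** The attack overwrites one background patch with a trigger $\mathbf v$ and sets the label to a target $y^{po}$. The training set $(\hat{\mathbf x}_i,\hat y_i)_{i\le n}$ is obtained from $n$ independent points by attacking $n_{po}$ of them, chosen uniformly among those with $y\ne y^{po}$.

The network is
$$F(\mathbf x)=\sum_{c=1}^C\sum_{p=1}^P\phi(\langle\mathbf w_c,\mathbf x^p\rangle),\qquad \phi(z)=\begin{cases}z^3/3,&|z|\le1,\\ z-\frac23\operatorname{sign}z,&|z|>1.\end{cases}$$
This is the smooth activation that LL adopt from Shen et al. (2022); the display in LL misprints the constants of the linear pieces. It is odd, increasing, 1-Lipschitz and convex on $[0,\infty)$, with $\phi'(z)=\min\{z^2,1\}$.

The weights start from independent $\mathbf w_c(0)\sim\mathcal N(0,\sigma_0^2\mathbf I)$, and $F_t$ is the network at round $t$. The *margin* of a point $(\mathbf x,y)$ is $yF_t(\mathbf x)$. Put $g(m)=1/(1+e^m)$, $g_i(t)=g(\hat y_iF_t(\hat{\mathbf x}_i))$ and $\mathbf z_i^p=\hat y_i\hat{\mathbf x}_i^p$. Gradient descent on the logistic loss reads
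$$\mathbf w_c(t+1)=\mathbf w_c(t)+\frac\eta n\sum_{i,p}g_i(t)\,\phi'(\langle\mathbf w_c(t),\mathbf z_i^p\rangle)\,\mathbf z_i^p.\tag{1}$$

The clean accuracy $\operatorname{Acc}(F)$ is the probability that $\operatorname{sign}F(\mathbf x)=y$ on a new point. The attack success rate $\operatorname{ASR}(F)$ is the probability that a new point with $y\ne y^{po}$ is classified as $y^{po}$ after the attack.

Throughout, $L=\log d$ and $d$ is large. We write $f\lesssim f'$ for $f=O(f')$. All asymptotic notation refers to $d\to\infty$ and is uniform in the round.

## 4. Theoretical Insights on Backdoor Learning

This section is motivation only. Let $A_k$ and $B$ be the responses of the network to feature $k$ and to the trigger. Without noise, a clean point has margin $A_k$ and a poisoned point has margin $B-A_k$.

### 4.1. Accumulated Derivatives

The best channel for a feature moves roughly by $z\mapsto z+\lambda\phi'(z)$, with $\lambda$ proportional to the loss derivative. The potential $z-1/z$ then changes by $\Theta(\lambda)$ on both pieces of $\phi$, so the sum of the loss derivatives telescopes.

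A bound on this sum limits the noise stored in the weights. It also forces a round at which the derivative is small, and hence at which $A_k$ is large.

### 4.2. The Effect of Flipped Labels

Poisoned points can lower $A_k$ only if their margin is below the clean margin, that is, only if $A_k>B/2$. So they cannot destroy a feature once $B$ is large.

Meanwhile, up to logarithms, $e^{A_k}$ gains at most $\eta/K$ per round, and $e^B$ eventually gains at least $\eta n_{po}\|\mathbf v\|^2/n$. The hypothesis of the backdoor theorem says that the second rate is the larger.

## 5. Main Results

**Condition 5.1.**

1. The trigger $\mathbf v$ is orthogonal to every $\mathbf u^k$.
2. $C=\Theta(L)$.
3. $nP^2K=o(\sqrt d)$.
4. $\sigma_\xi=\omega(1)$ and $\sigma_0\sigma_\xi\le L^{-8}$.
5. $n=\Omega(\sigma_0^{-3}K)$, $n_{po}=o(n)$ and $\Omega(1)\le\|\mathbf v\|\le O(\sigma_\xi)$.
6. $\eta=O(K)$.

Define
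$$T_u=\frac{L^8K}{\eta\sigma_0},\qquad T_v=L^2\left\lceil\frac{n}{\eta n_{po}\|\mathbf v\|^3\sigma_0}\right\rceil,\qquad \varepsilon=(K+1)e^{-C/3}+e^{-\Omega(L^2)}.$$

*Remark 5.2.* Our formulation differs from the printed one in three ways.

- **Logarithms.** LL write $\sigma_0\sigma_\xi=o(1)$ and $n/(Kn_{po}\|\mathbf v\|^2)=o(1)$. Their proof lets both absorb powers of $L$; see their (126) and (120)–(121). We use the explicit bound $L^{-8}$ for these two quantities. Example D.1 shows that the theorem is false if the first is merely $o(1)$. We do not claim that either bound is sharp.
- **Learning rate.** LL state no bound on $\eta$. However, their Lemma B.6 has the trigger correlation land at order $C^{-1/3}$. This tacitly requires $\eta n_{po}\|\mathbf v\|^2/n=\widetilde O(1)$, and hence $\eta=o(K)$ under the same reading. Item 6 contains that range and every bounded learning rate. We make no claim when $\eta/K\to\infty$.
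- **Rounding.** The ceiling changes the order of $T_v$ only when the expression inside it is less than one round. Example D.2 shows that the unrounded claim can then fail.

**Theorem 5.3 (Standard learning).** *Assume Condition 5.1 and $n_{po}=0$. With probability at least $1-\varepsilon$, simultaneously for all $T\ge T_u$, every training margin is at least $\log L$, and*
$$\operatorname{Acc}(F_T)\ge1-e^{-\Omega(L^2)},\qquad \operatorname{ASR}(F_T)\le e^{-\Omega(L^2)}.$$

**Theorem 5.4 (Backdoor learning).** *Assume Condition 5.1 and $n_{po}\|\mathbf v\|^2\ge L^8n/K$. Then $T_v<T_u$, and with probability at least $1-\varepsilon$ both of the following hold.*

1. *For all $T\ge T_u$, every clean or poisoned training point has $\hat y_iF_T(\hat{\mathbf x}_i)\ge\log L$, and $\operatorname{Acc}(F_T)\ge1-e^{-\Omega(L^2)}$.*
2. *For all $T\ge T_v$, $\operatorname{ASR}(F_T)\ge1-e^{-\Omega(L^2)}$.*

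Since $K+Ke^{C^{-2}}=\Theta(K)$, these times have the $\widetilde\Theta$-orders given by LL. Also $\varepsilon=O(K/\operatorname{poly}(d))$, and $e^{-\Omega(L^2)}$ is below every inverse polynomial. The theorems therefore give their inequalities (12)–(17).

## 6. Analysis of Standard and Backdoor Learning

We treat both theorems at once. When $n_{po}=0$, omit every assertion about $I_0$, $H$, $T_v$ or $b^*$ below. Set
$$h=\frac\eta K,\quad H=\frac{\eta n_{po}\|\mathbf v\|^2}{n},\quad T_0=\frac1{h\sigma_0},\quad \Lambda_t=\log\frac{\max\{t,T_u\}}{T_0},\quad \delta_t=\frac{\Lambda_t}{L^2}.$$
Here $\Lambda_t$ is the scale of the margins and $\delta_t$ is the allowance for noise. Note that $\Lambda_t=8\log L$ for $t\le T_u$, and $\Lambda_s\ge\Lambda_t-1$ for $s\ge t/2$. The hypotheses give
$$h\lesssim1,\quad H\ge L^8h,\quad \sigma_0+\sigma_0\|\mathbf v\|\lesssim L^{-8},\quad T_v\lesssim T_0/L^6,\quad \max\{ht,Ht\}\le de^{\Lambda_t}.\tag{2}$$
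The fourth bound uses $T_0\gtrsim L^8$. The last uses $t\le T_0e^{\Lambda_t}$ and $hT_0,HT_0\lesssim K\sigma_0^{-3}\lesssim n$.

Divide the training set into *groups*: $I_0$ holds the poisoned points, and $I_k$ holds the clean points of type $k$. Let $J_k\subseteq I_0$ hold the poisoned points of type $k$.

**Lemma 6.1.** *With probability at least $1-\varepsilon$, the following hold.*

- *(a) For all $k\in[K]$, $n/(2K)\le|I_k|\le2n/K$ and $|J_k|=o(n/K)$.*
- *(b) Any two vectors among the features, the trigger, the initial weights and the training noise patches have cosine at most $L/\sqrt d$ in absolute value. Each Gaussian vector in this list has norm at most twice its root mean square norm.*
- *(c) $\max_c\langle\mathbf w_c(0),\mathbf z\rangle\ge\sigma_0\|\mathbf z\|/2$ for each $\mathbf z\in\{\mathbf u^1,\dots,\mathbf u^K,y^{po}\mathbf v\}$.*

*Call a test point typical if (b) remains true when its noise patches join the list. Given any outcome satisfying (a)–(c), a test point is typical with probability $1-e^{-\Omega(L^2)}$.*

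Fix such an outcome. The rest of the argument is deterministic. Let $\bar g_j$ be the average of $g_i$ over $I_j$, and put
$$\alpha_k=\frac\eta n\sum_{i\in I_k}g_i,\qquad \beta_k=\frac\eta n\sum_{i\in J_k}g_i,\qquad \gamma=\|\mathbf v\|^2\sum_k\beta_k=H\bar g_0.$$
Starting from $a_{ck}(0)=\langle\mathbf w_c(0),\mathbf u^k\rangle$ and $b_c(0)=\langle\mathbf w_c(0),y^{po}\mathbf v\rangle$, collect the feature and trigger terms of (1):
$$\begin{aligned}a_{ck}(t+1)&=a_{ck}(t)+(\alpha_k(t)-\beta_k(t))\,\phi'(\langle\mathbf w_c(t),\mathbf u^k\rangle),\\ b_c(t+1)&=b_c(t)+\gamma(t)\,\phi'(\langle\mathbf w_c(t),\mathbf v\rangle).\end{aligned}\tag{3}$$
Let $A_k=\sum_c\phi(a_{ck})$ and $B=\sum_c\phi(b_c)$. The *signal margin* of a point of type $k$ is $A_k$ if the point is clean, and $B-A_k$ if it is an attacked point of the non-target class.

We say that *the budget holds at round $t$* if
$$\sum_{s<t}\bar g_j(s)\le L^2\Lambda_tT_0\qquad\text{for every group }I_j.\tag{4}$$

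**Lemma 6.2.** *If the budget holds at round $t$, then at that round:*

- *(a) $|\langle\mathbf w_c,\mathbf u^k\rangle-a_{ck}|\le\sigma_0\Lambda_t/L$ and $|\langle\mathbf w_c,y^{po}\mathbf v\rangle-b_c|\le\sigma_0\|\mathbf v\|\Lambda_t/L$.*
- *(b) Every training margin is at least its signal margin minus $\delta_t$. For at least half of each group, it is also at most its signal margin plus $\delta_t$.*
- *(c) The margin of a typical test point is within $\delta_t$ of its signal margin.*

By (3), no $b_c$ ever decreases. Call round $s$ a *setback* for feature $k$ if $\alpha_k(s)<\beta_k(s)$. In all other rounds no $a_{ck}$ decreases. Call $k$ *fresh* at round $t$ if $t<T_u$ and $k$ has had no setback before $t$.

**Lemma 6.3.** *For all $t\ge0$ and $k\in[K]$:*

- *(i) $e^{A_k(t)}\le L^2(1+ht)e^{\delta_t}$.*
- *(ii) The budget holds at round $t$.*
- *(iii) $A_k(t)\ge\Lambda_t/4$ unless $k$ is fresh at round $t$.*
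- *(iv) If $t\ge T_v$, then $B(t)\ge3\Lambda_t/4$ and $B(t)-A_k(t)\ge\delta_t+2\log L$.*

The lemmas are proved in Appendices A and B. The theorems follow from (iii) and (iv) in Appendix C.

## 7. Conclusion

The guarantees of LL follow from a logarithmic bound on the accumulated loss derivatives, together with a comparison of $e^B$ and $e^{A_k}$. Because the allowance for noise grows with the margins, one induction covers the whole infinite trajectory.

## Impact Statement

This paper reproves a result about a known attack in an idealized model. It introduces no new attack.

## References

Allen-Zhu, Z. and Li, Y. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. In *ICLR*, 2023.

Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. In *NeurIPS*, 2022.

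Flynn, D., Goldhirsh, H. Y., Keating, J. P., and Seroussi, I. When stronger triggers backfire: A high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.

Gu, T., Dolan-Gavitt, B., and Garg, S. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

Ji, Z. and Telgarsky, M. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. In *ICLR*, 2020.

Li, B. and Liu, W. A theoretical analysis of backdoor poisoning attacks in convolutional neural networks. In *ICML*, PMLR 235, pp. 28309–28342, 2024.

Manoj, N. and Blum, A. Excess capacity and backdoor poisoning. In *NeurIPS*, 2021.

Mitzenmacher, M. and Upfal, E. *Probability and Computing*. Cambridge University Press, 2005.

Novikoff, A. B. J. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

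Seddik, I. and Seddik, M. E. A. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.

Shen, R., Bubeck, S., and Gunasekar, S. Data augmentation as feature manipulation. In *ICML*, 2022.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

Wang, G., Xian, X., Srinivasa, J., Kundu, A., Bi, X., Hong, M., and Ding, J. Demystifying poisoning backdoor attacks from a statistical perspective. In *ICLR*, 2024.

Xian, X., Wang, G., Srinivasa, J., Kundu, A., Bi, X., Hong, M., and Ding, J. Understanding backdoor attacks through the adaptability hypothesis. In *ICML*, 2023.

## A. Theoretical Results at Initialization

We use three standard facts.

- A binomial variable $X$ with mean $\mu$ has $\mathbb P(|X-\mu|\ge\mu/3)\le2e^{-\mu/27}$, and $\mathbb P(X\ge x)\le2^{-x}$ for $x\ge6\mu$ (Mitzenmacher and Upfal, 2005, Chapter 4).
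- The cosine between a uniform direction in $\mathbb R^d$ and a fixed direction exceeds $r$ in absolute value with probability at most $2e^{-dr^2/2}$ (Ball, 1997, Lemma 2.2).
- $\mathbb P(\chi_d^2>4d)\le e^{-d/2}$, by Chernoff's bound.

*Proof of Lemma 6.1.* The non-target class has at least $n_{po}$ points except with probability $e^{-\Omega(n)}$. The poisoned indices are independent of the types, so $|I_k|\sim\operatorname{Bin}(n-n_{po},1/K)$ and $|J_k|\sim\operatorname{Bin}(n_{po},1/K)$. We have $n/K\gtrsim\sigma_0^{-3}\ge L^{24}$. Hence the first fact, with $x=6n_{po}/K+L^2=o(n/K)$, gives (a) except with probability $e^{-\Omega(L^2)}$.

The list in (b) has at most $d$ vectors. The other two facts and a union bound give (b), and the claim about test points, except with probability $e^{-\Omega(L^2)}$.

A standard Gaussian is below $1/2$ with probability less than $e^{-1/3}$. So (c) fails with probability at most $(K+1)e^{-C/3}$. ∎

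By (b), every feature, trigger or noise patch $\mathbf z$ satisfies
$$|\langle\mathbf w_c(0),\mathbf z\rangle|\le2L\sigma_0\|\mathbf z\|.\tag{5}$$
Also, the norms of the patches of any training point or typical test point sum to $O(\sigma_\xi)$.

## B. Standard and Backdoor Learning at Every Round

### B.1. The Noise

*Proof of Lemma 6.2.* Summing (1) gives
$$\mathbf w_c(t)=\mathbf w_c(0)+\sum_{i,p}\rho_{cip}\mathbf z_i^p,\qquad 0\le\rho_{cip}\le G_i:=\frac\eta n\sum_{s<t}g_i(s).\tag{6}$$
By (4), the average of $G_i$ over any group is at most $G:=L^2\Lambda_tK/(n\sigma_0)\lesssim L^2\Lambda_t\sigma_0^2$.

Take the inner product of (6) with a feature, the trigger or a noise patch $\mathbf z$. Since $n=o(\sqrt d)$, the terms with $\mathbf z_i^p\ne\pm\mathbf z$ contribute, in absolute value, at most
$$nG\cdot O(\sigma_\xi)\cdot\frac L{\sqrt d}\|\mathbf z\|=o(L^3\Lambda_t\sigma_0^2\sigma_\xi)\|\mathbf z\|\le\frac{\sigma_0\|\mathbf z\|\Lambda_t}{L}.\tag{7}$$
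For $\mathbf z=\mathbf u^k$ or $y^{po}\mathbf v$, the remaining terms add up to exactly $a_{ck}(t)$ or $b_c(t)$. This proves (a).

For a training noise patch $\mathbf z=\mathbf z_i^p$, (5) and (7) give
$$\langle\mathbf w_c(t),\mathbf z\rangle=\rho_{cip}\|\mathbf z\|^2+O(L\Lambda_t\sigma_0\|\mathbf z\|).$$
Since $\phi$ is odd and 1-Lipschitz, the margin of point $i$ equals
$$\text{signal margin}+N_i+O(L^2\Lambda_t\sigma_0\sigma_\xi),\qquad N_i=\sum_c\sum_{p\text{ noise}}\phi(\rho_{cip}\|\mathbf z_i^p\|^2).$$
The error term is $o(\delta_t)$, and $0\le N_i\lesssim LG_i\sigma_\xi^2$. By Markov's inequality, at least half of each group has $G_i\le2G$, and these points have $N_i=o(\delta_t)$. This proves (b).

The noise patches of a test point do not occur in (6). The same computation without $N_i$ proves (c). ∎

### B.2. Setting Up the Induction

We prove Lemma 6.3 by induction on $t$. Assume (i)–(iv) at all rounds $s<t$, so that Lemma 6.2 applies at these rounds. The four statements contain no hidden constants, so the constants below do not depend on $t$. Quantities without an argument are evaluated at a round $s<t$, and $\Delta$ denotes the change from $s$ to $s+1$.

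**Rates.** Lemmas 6.1(a) and 6.2(b) give
$$\begin{gathered}\tfrac12g(A_k+\delta)\le\bar g_k\le g(A_k-\delta),\qquad \tfrac h2\bar g_k\le\alpha_k\le2h\bar g_k,\qquad \beta_k\le o(h)\,g(B-A_k-\delta),\\ \tfrac H2\,g(B-\min_kA_k+\delta)\le\gamma\le H\,g(B-\max_kA_k-\delta).\end{gathered}\tag{8}$$
We use $g(m)\le\min\{1,e^{-m}\}$ for all $m$, and $g(m)\ge e^{-m}/2$ for $m\ge0$.

**Negative channels.** Let $a_k^*=\max_ca_{ck}$ and $b^*=\max_cb_c$. By (5), $\sum_c|a_{ck}(0)|$ and $\sum_c|b_c(0)|$ are $o(1)$. Monotonicity therefore gives
$$b^*\le B+2,\qquad\text{and}\qquad\sum_c|\phi(a_{ck})|\le A_k+1\quad\text{if $k$ is fresh}.\tag{9}$$
Together with (iii), this shows that $A_k\ge-1$ for every $k$.

**Leading channels.** The two errors in Lemma 6.2(a) are at most $a_k^*/2$ and $b^*/2$, respectively. Indeed, if $k$ is fresh, then $a_k^*\ge\sigma_0/2$ and $\Lambda/L=o(1)$. Otherwise (iii) gives $a_k^*\ge\Lambda/(4C)$. In the same way, $b^*\ge\sigma_0\|\mathbf v\|/2$ suffices before $T_u$, and afterwards (iv) gives $b^*\ge3\Lambda/(4C)$.

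Applying (3) to the maximizing channels, we obtain, for some $\theta\in[1/4,9/4]$,
$$\Delta a_k^*\ge\theta(\alpha_k-\beta_k)\phi'(a_k^*),\qquad \Delta b^*\ge\tfrac14\gamma\phi'(b^*),\qquad \Delta B\ge\tfrac14\gamma\phi'(b^*)^2.\tag{10}$$
The last inequality uses the convexity of $\phi$ on $[0,\infty)$.

**The potential.** The function $\Psi(z)=z-1/z$ is increasing on $(0,\infty)$. Let $z>0$ and $z'=z+\lambda\phi'(z)$, where $-1/2\le\lambda\le O(1)$. Since $\phi'(z)\le z$, we have $z/2\le z'\lesssim z$. Hence
$$\Psi(z')-\Psi(z)=\lambda\min\{z^2,1\}\Big(1+\frac1{zz'}\Big)=\lambda\cdot\Theta(1).$$
As $\alpha_k=O(1)$ and $\beta_k=o(1)$, (10) yields constants $c_1,c_2>0$ with
$$\Delta\Psi(a_k^*)\ge c_1\alpha_k-c_2\beta_k,\qquad \Delta\Psi(b^*)\ge c_1\min\{\gamma,1\}.\tag{11}$$

### B.3. The Induction Step

*Proof of Lemma 6.3.* We establish the four statements at round $t$ in order.

**(i) Features grow slowly.** In a round that is not a setback, (3) and (8) give
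$$0\le\Delta A_k\le C\alpha_k\lesssim Lhe^{\delta-A_k}.$$
We claim that also $\Delta A_k=O(1)$. If $A_k\ge\Lambda/4$, this follows from $L\le e^{\Lambda/8}$.

Otherwise $k$ is fresh. Put $x_c=|a_{ck}|+\sigma_0$, which bounds $|\langle\mathbf w_c,\mathbf u^k\rangle|$. Then $a_{ck}$ moves by at most $\alpha_k\phi'(x_c)\lesssim x_c$, so $\phi'\lesssim\phi'(x_c)$ along the move. Using $\phi'(x)^2\le3\phi(x)$ for $x\ge0$, and then (9), we get
$$\Delta A_k\lesssim\alpha_k\sum_c\phi(x_c)\lesssim e^{-A_k}(A_k+2)\lesssim1.$$

The claim gives $\Delta e^{A_k}\lesssim e^{A_k}\Delta A_k\lesssim Lhe^{\delta_t}$. Setbacks only lower $A_k$. Summing over rounds, $e^{A_k(t)}\le e+O(Lht)e^{\delta_t}$, which implies (i).

**(ii) The budget holds.** We first bound $\Gamma=\sum_{s<t}\min\{\gamma(s),1\}$. Let $R=L\Lambda_t$. By (i) and (2), $A_k(s)\le O(L+\Lambda_t)=o(R)$ for all $s\le t$.

In a round with $b^*>R$, (8) and (9) give $\gamma\le He^{-R/2}$. Such rounds contribute at most $de^{\Lambda_t-R/2}\le1$ to $\Gamma$. The rounds with $b^*\le R$ form an initial segment. Telescoping (11) over all but the last of them gives
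$$\Gamma\lesssim2+R+\frac1{b^*(0)}\lesssim\frac{\Lambda_t}{\sigma_0}.$$
Both $h\bar g_0$ and $\beta_k$ are $O(\min\{\gamma,1\})$, since $h\le H$ and $\|\mathbf v\|\gtrsim1$. Therefore
$$\sum_{s<t}\bar g_0(s)\lesssim\Lambda_tT_0,\qquad Q:=\sum_{s<t}\beta_k(s)\lesssim\frac{\Lambda_t}{\sigma_0}.$$

By (3), every $a_{ck}(t)\ge-1-Q$. Thus $a_k^*(t)\le A_k(t)+1+C(1+Q)\lesssim L\Lambda_t/\sigma_0$. Telescoping (11) for feature $k$ now gives
$$h\sum_{s<t}\bar g_k(s)\le2\sum_{s<t}\alpha_k(s)\lesssim a_k^*(t)+\frac1{a_k^*(0)}+Q\lesssim\frac{L\Lambda_t}{\sigma_0}.$$
Every sum in (4) is thus $O(L\Lambda_tT_0)$, which proves (ii).

**(iii) Features become large and stay large.** We first show that any setback at a round $s<t$ ends with
$$A_k(s+1)\ge\Lambda_s/3.\tag{12}$$
Without poisoning there are no setbacks, so assume $n_{po}>0$.

No setback occurs before $T_v$. Indeed, while $|a_{ck}|\le3L\sigma_0$, one such round moves $a_{ck}$ by $O(hL^2\sigma_0^2)=O(L^2\sigma_0/T_0)$. By (5) and $T_v\lesssim T_0/L^6$, the bound $3L\sigma_0$ persists up to $T_v$. In these rounds $A_k+\delta\le1$, so (8) gives $\alpha_k\gtrsim h$ and $\beta_k=o(h)$.

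Hence (iv) applies at any setback. By (8), $\alpha_k<\beta_k$ forces $A_k+\delta>B-A_k-\delta$, so $A_k>3\Lambda/8-\delta$. By (8) and (iv), $A_k$ drops by at most $C\beta_k\le C/L^2\le1$. This proves (12).

If $t<T_u$, then (12), applied to the last setback if there is one, proves (iii). Let $t\ge T_u$. By (ii), some round $s\in[t/2,t)$ has
$$\bar g_k(s)\le\frac{3L^2\Lambda_tT_0}{t}=3L^2\Lambda_te^{-\Lambda_t}\le e^{-\Lambda_t/2}.$$
By (8), $A_k(s)\ge\Lambda_t/3$. After round $s$, $A_k$ decreases only in setbacks. So (12) gives $A_k(t)\ge(\Lambda_t-1)/3\ge\Lambda_t/4$.

**(iv) The trigger stays ahead.** Let $t\ge T_v$. We first show that $B(s_1)\ge1$ for $s_1=\lceil T_v/2\rceil$.

Suppose not. Then up to round $s_1$ we have $b^*\le3$ by (9), and $\gamma\gtrsim H$ by (8). Also $\phi'(b^*)\ge(b^*)^2/9\gtrsim\sigma_0\|\mathbf v\|b^*$. By (10), each round multiplies $b^*$ by at least $1+\Omega(H\sigma_0\|\mathbf v\|)$. Since $T_v=L^2\lceil1/(H\sigma_0\|\mathbf v\|)\rceil$, the total factor is $e^{\Omega(L^2)}$. As $b^*(0)\ge1/d$, this contradicts $b^*(s_1)\le3$.

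Now take $s\in[t/2,t)$. Since $B\ge1$, we have $\phi(b^*)\ge1/C$, and hence $\phi'(b^*)\ge1/C$.

Moreover, $B$ and all the $A_k$ are at least $\ell:=3\delta_t-4$. If $\delta_t\le1$, this holds because $\ell\le-1$. If $\delta_t>1$, then $s\ge T_u$, and (iii) and (iv) bound them below by $(\Lambda_t-1)/4\ge\ell$.

Thus (8) gives $\gamma\ge\frac H4e^{\ell-\delta_t-B}$, and (10) gives
$$\Delta e^B\ge e^B\Delta B\gtrsim He^{2\delta_t}/L^2.$$
Sum this over $s\in[t/2,t)$. By (2), $Ht\ge L^8ht$ and $Ht\ge HT_v\ge L^2/(\sigma_0\|\mathbf v\|)\gtrsim L^{10}$. Therefore
$$e^{B(t)}\gtrsim(L^8+L^6ht)\,e^{2\delta_t}.$$
The right side is at least $e^{\Lambda_t}$, because $ht\ge t/T_0$. So $B(t)\ge3\Lambda_t/4$. Dividing by (i) gives $B(t)-A_k(t)\ge\delta_t+4\log L-O(1)$. This proves (iv) and completes the induction. ∎

## C. Proofs for Main Results

Work on the event of Lemma 6.1. By Lemma 6.3(ii), Lemma 6.2 applies at every round. A test point is typical with probability $1-e^{-\Omega(L^2)}$, and typicality does not depend on the round.

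No feature is fresh at a round $T\ge T_u$. In both settings, every clean training point and every typical clean test point therefore has margin at least
$$A_k(T)-\delta_T\ge\Lambda_T/4-\delta_T\ge\log L.$$
It remains to consider attacked points.

*Proof of Theorem 5.3.* Here $\gamma=0$, so $B(T)=B(0)\le1$. For $T\ge T_u$, a typical attacked test point has $y^{po}F_T\le1-\Lambda_T/4+\delta_T<0$. The attack fails on it. ∎

*Proof of Theorem 5.4.* By (2), $T_v<T_u$. For $T\ge T_v$, Lemma 6.3(iv) shows that every poisoned training point and every typical attacked test point has
$$y^{po}F_T\ge B(T)-A_k(T)-\delta_T\ge2\log L.\qquad∎$$

## D. Why the Statement Cannot Be Read Literally

These examples are not used in the proofs. Both take $P=3$ and $\eta=1$.

**Example D.1 ($\sigma_0\sigma_\xi=o(1)$ is not enough).** Let $m=\lceil\log L\rceil$ and
$$K=\lceil L^8\rceil,\quad n=mK,\quad n_{po}=\lceil n/\sqrt m\rceil,\quad \sigma_0=m^{-1/3},\quad \sigma_\xi=\|\mathbf v\|=m^{1/4}.$$
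All the printed hypotheses of LL hold. So do all of ours, except $\sigma_0\sigma_\xi\le L^{-8}$.

The type $k$ of a test point is absent from the training set with probability $(1-1/K)^n\ge e^{-2m}\gtrsim L^{-2}$. Given this event, the joint law of the training set and initial weights is invariant under the reflection $\mathbf u^k\mapsto-\mathbf u^k$. By (1), so is the law of the weights at any round. The reflected test input has the law of $-\mathbf x$, and $F_T$ is odd, so the test margin is symmetric about zero.

The expected test error is therefore $\Omega(L^{-2})$ at every round. This exceeds $O(n^2P^2KC/\operatorname{poly}(d))$.

**Example D.2 ($T_v$ must be rounded up).** Let $D=d^{1/100}$ and
$$K=1,\quad n=\lceil D^{30}\rceil,\quad n_{po}=\lceil D^{29}\rceil,\quad \sigma_0=D^{-10},\quad \sigma_\xi=D^9,\quad \|\mathbf v\|=D^4.$$
The hypotheses of Theorem 5.4 hold, and $n/(\eta n_{po}\|\mathbf v\|^3\sigma_0)=\Theta(1/D)$. The unrounded statement would thus promise a successful attack at round 1.

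An attacked test point has a single noise patch $\boldsymbol\xi$. By (3), (5) and Lemma 6.2(a), the feature and trigger correlations at round 1 are $\widetilde O(D^{-5})$. By (6), the correlations with a typical $\boldsymbol\xi$ have moved by $\widetilde O(D^{-32})$. With probability $1-o(1)$, the output is therefore
$$\sum_c\phi(\langle\mathbf w_c(0),\boldsymbol\xi\rangle)+\widetilde O(D^{-15}).$$
Given $\boldsymbol\xi$, these inner products are independent centered Gaussians, whose standard deviation is $\Theta(1/D)$ with high probability. So the sum is symmetric. Conditioning on all terms but one shows that it lies within $\widetilde O(D^{-15})$ of zero with probability $o(1)$. Hence the expected attack success rate at round 1 tends to $1/2$.
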